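\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\PS}{\theta_{\mathrm{PS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{How Lazy Must Deployment Be?\\ An Exact Threshold for Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learner whose predictions change the data must decide how much to train between two
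deployments. Greedy methods deploy after every gradient update, and lazy methods wait.

We determine exactly how long one has to wait. Suppose that the loss has condition number
$\kappa$ and that retraining to optimality would shrink the distance to the stable point by a
factor $\rho<1$. Let $q_n$ be the optimal accuracy of $n$ gradient updates on a static problem.
If $\rho^2+q_n^2<1$, the best dimension-free contraction per deployment with $n$ updates is exactly
$\sin(\arcsin\rho+\arcsin q_n)$. Squared error $\delta$ then takes $O(\log(1/\delta))$ deployments
and $O(1/\delta)$ samples. If $\rho^2+q_n^2>1$, every rule for choosing deployments needs
exponentially many of them in the dimension, even with exact gradients, randomization and
unlimited memory. The transition occurs at $n\sim\sqrt\kappa\,\artanh\rho$.

Lazy deployment can therefore be exponentially faster than all greedy methods. On other
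instances, greedy deployment is exponentially faster than all methods that use only fully
retrained models.
\end{abstract}

\section{Introduction}

A lender that releases a new scoring model changes who applies for credit and how borrowers
behave. The next model is then trained on data that its predecessor helped to create.
Performative prediction \cite{PZMH} describes this loop, and calls a model \emph{stable} if it is
optimal for the data it brings about.

Mendler-D\"unner, Perdomo, Zrnic and Hardt \cite{MPZH} observed that updating a model and
deploying it are separate decisions in this setting. They studied \emph{greedy deploy}, which
releases every iterate of the stochastic gradient method, and \emph{lazy deploy}, which trains
offline between releases. Both converge when the whole data distribution reacts weakly to the
model. In an experiment far outside that regime, lazy deploy did much better. As the authors
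point out, their upper bounds cannot settle how the two approaches compare.

The question left behind is whether offline training gives the learner anything that it could
not get otherwise. A greedy learner sees a gradient at every model it releases. With momentum,
extrapolation or cutting planes, it might recover from these gradients whatever a lazy learner
finds by waiting. We show that it cannot, and we compute how much waiting is required.

\subsection{Our contributions}

Let $G(\theta)$ be the risk minimizer on the distribution induced by $\theta\in\R^d$, and let
$\PS$ be a stable point. Our only assumption about performativity is that retraining works:
\[
\|G(\theta)-\PS\|\le\rho\,\|\theta-\PS\|\qquad\text{for some }\rho<1 .
\]
The sensitivity condition of \cite{MPZH} implies this inequality, and their analysis of lazy
deploy uses that condition only through it.

An algorithm has \emph{depth} $n$ if, after each deployment, it starts from the deployed model and
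makes $n$ gradient updates. It may then deploy any model it likes. Depth one covers every method
that evaluates gradients only at deployed models. We give explicit thresholds
$\frac{2\sqrt\kappa}{\kappa+1}=\rho_1<\rho_2<\cdots<1$, which depend only on the condition number
$\kappa$, and write $q_n=\sqrt{1-\rho_n^2}$.

\begin{theorem}[Below the threshold, informal]
If $\rho<\rho_n$, a damped form of lazy deploy with depth $n$ contracts the distance to $\PS$ by
the factor $\sin(\arcsin\rho+\arcsin q_n)$ per deployment. No deterministic algorithm of depth $n$
has a better dimension-free guarantee, for any number of deployments. With stochastic gradients,
it reaches squared error $\delta$ using $O(\log(1/\delta))$ deployments and $O(1/\delta)$ samples.
\end{theorem}

\begin{theorem}[Above the threshold, informal]
If $\rho>\rho_n$, every randomized algorithm of depth $n$ needs
$\exp(\Omega((\rho-\rho_n)^2d))$ deployments to reduce the initial distance by a quarter. This
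holds with exact gradients, and for distribution maps whose Lipschitz constant does not depend on
$d$.
\end{theorem}

For example, take $\kappa=100$ and $\rho=0.45$. Then $\rho_3\approx0.414$ and
$\rho_4\approx0.503$. Four updates per deployment give linear convergence in every dimension,
while three require exponentially many deployments.

Two further results complete the comparison. The first measures laziness by distance and places
no restriction on the optimizer: for ill-conditioned losses, the learner must explore a fraction
$\rho$ of the way to the retrained model. The second reverses the separation. For every
$\kappa>1$, there are problems that greedy deploy solves at a linear rate, but on which any method
that sees only retrained models needs exponentially many deployments.

\subsection{Related work}

Perdomo et al.~\cite{PZMH} proved that retraining contracts under a Wasserstein sensitivity
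condition. Under that condition, Drusvyatskiy and Xiao \cite{DX} improved the guarantees of
\cite{MPZH} to logarithmically many deployments while keeping the sample efficiency. Greedy deploy
always converges in that regime, so the threshold studied here does not appear. Convergence of
retraining has also been derived from other hypotheses \cite{MMG,Hardt}, and Khorsandi et
al.~\cite{KGMLG} give lower bounds on its linear rate. For nonconvex losses, Li and Wai \cite{LW}
obtain better bias bounds for lazy than for greedy deployment. Target networks play a similar
stabilizing role in reinforcement learning \cite{FSW}.

The closest hardness result is due to Anagnostides et al.~\cite{ACPSY}. They prove PPAD-hardness
and an exponential query bound just beyond the sensitivity condition. Their loss has $\kappa=1$,
so a gradient and a retrained model carry the same information, and retraining itself fails. Our
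main lower bound concerns problems that retraining solves quickly. Farina and Perdomo
\cite{FP1,FP2} show that stable \emph{mixtures} can be found efficiently for arbitrary distribution
maps. We ask for a single model.

Our proofs use several known tools. The inner loop of our algorithm is the method of Taylor and
Drori \cite{TD}, and Drori and Taylor \cite{DT} proved that its accuracy $q_n$ is optimal for
static problems. We rederive both facts in the form we need. The quadratic analogue is classical
\cite{Nem}. Adding angles to control a product of operators goes back to Gustafson \cite{Gus}. The
adversary in our exact lower bound resembles that of Guille-Escuret et al.~\cite{GIGM}, who showed
that gradient descent is optimal under a restricted secant inequality and an error bound. The
exponential bound uses the path construction of Hirsch, Papadimitriou and Vavasis \cite{HPV},
whose Euclidean form is due to Rubinstein \cite{Rub}. Our main construction turns that path into a
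Lipschitz field of frames, along which a worst-case static problem is placed at every model the
learner can reach.

\section{Preliminaries}

We first fix the framework and the class of algorithms. We then locate the threshold at the
population level, where gradients are exact.

\subsection{The framework and the depth of an algorithm}

Deploying $\theta\in\R^d$ induces a distribution $\D(\theta)$. For a loss $\ell$, write
\[
f_\theta(\varphi)=\E_{z\sim\D(\theta)}\,\ell(z;\varphi),\qquad
G(\theta)=\arg\min_{\varphi\in\R^d} f_\theta(\varphi).
\]
Stable points are the fixed points of $G$. Vector norms are Euclidean, and sample gradients are
unbiased for $\nabla f_\theta$. We assume the following for all $\theta,\varphi$, with known
constants $0<\gamma<\beta$ and $\rho\in[0,1)$, and we put $\kappa=\beta/\gamma$.
\begin{itemize}
\item[(A1)] (\emph{smoothness}) $\nabla f_\theta$ is $\beta$-Lipschitz.
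\item[(A2)] (\emph{strong convexity}) $f_\theta$ is $\gamma$-strongly convex.
\item[(A3)] (\emph{second moment})
$\E_{z\sim\D(\theta)}\|\nabla\ell(z;\varphi)\|^2\le\sigma^2+L^2\|\varphi-G(\theta)\|^2$.
\item[(A4)] (\emph{retraining converges}) There is a point $\PS$ with
$\|G(\theta)-\PS\|\le\rho\|\theta-\PS\|$.
\end{itemize}
By (A4), $\PS$ is the unique stable point. In \cite{MPZH} the loss is $\beta$-jointly smooth and
$\D$ is $\epsilon$-Lipschitz in Wasserstein distance with $\epsilon<\gamma/\beta$. This gives (A4)
with $\rho=\epsilon\beta/\gamma$ \cite{PZMH}. The converse fails, because a distribution can change
a great deal without moving its risk minimizer.

\begin{example}[Regression with selection]
Suppose that under $\D(\theta)$ the outcome is $y=\ip{x}{G(\theta)}+\xi$, where $\xi$ is
independent centered noise of bounded variance. The deployed model also determines who shows up.
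That is, the bounded features $x$ have an arbitrary distribution depending on $\theta$, subject to
$\gamma I\preceq\E\,xx^\top\preceq\beta I$. For the squared loss, (A1)--(A3) hold, and (A4)
restricts only the effect of the model on outcomes.
\end{example}

\begin{definition}[Depth]\label{def:depth}
In round $k$, an algorithm of \emph{depth} $n$ deploys a model $\theta_k$. For $j=1,\dots,n$ it
then chooses
\[
\varphi_j\in\theta_k+\spn\{g_1,\dots,g_{j-1}\}
\]
and observes the average loss and the average gradient $g_j$ at $\varphi_j$, on a fresh batch of any
size from $\D(\theta_k)$. The deployed models, the coefficients in the span, the batch sizes and the
output are arbitrary, possibly randomized, functions of everything observed so far.
\end{definition}

For $n=1$ the span condition says only that the gradient is taken at the deployed model. For
$n>1$ it says that training starts from the deployed model, as it does in lazy deploy. Some such
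condition is needed for depth to mean anything. Otherwise the learner could redeploy one model
many times and continue a single long training run.

\subsection{Population-level results}

Set $t_0=0$, and let $t_j$ be the unique positive solution of
\begin{equation}\label{eq:t}
\cosh t_j-\kappa^{-1/2}\sinh t_j=\cosh t_{j-1}.
\end{equation}
The solution exists and is unique because the left side is convex and unbounded, with value $1$
and negative slope at zero. The sequence increases, and $t_1=2\artanh(\kappa^{-1/2})$. Define
\[
\rho_n=\tanh t_n,\qquad q_n=\frac1{\cosh t_n},\qquad
R_n=\sin\Big(\min\Big\{\frac\pi2,\ \arcsin\rho+\arcsin q_n\Big\}\Big).
\]
The conditions $\rho<\rho_n$, $\rho^2+q_n^2<1$ and $R_n<1$ are equivalent.

The two angles have a simple meaning. Seen from $\theta$, the retrained model lies within angle
$\arcsin\rho$ of the stable point. The result of $n$ optimal updates lies within angle
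$\arcsin q_n$ of the retrained model. When the sum reaches a right angle, training may move the
model only sideways. This can happen even if $G$ is a linear contraction.

\begin{proposition}\label{prop:rot}
In dimension $2^n$ there is an instance with a Lipschitz distribution map, satisfying (A1)--(A3),
in which $G$ is $\rho_n$ times an orthogonal matrix and the following holds. If an algorithm of depth
$n$ starts with $\|\theta_1-\PS\|\ge1$ and always deploys
$\theta_{k+1}\in\theta_k+\spn\{g_1,\dots,g_n\}$, then $\|\theta_k-\PS\|$ never decreases.
\end{proposition}

This covers greedy deploy, and lazy deploy with $n$ updates per round, for all step sizes. For
$\rho<\rho_n$ we use the algorithm in Figure~\ref{fig:alg}, with parameters
\[
\nu=\frac{\gamma}{\beta-\gamma},\quad b_j=\cosh t_j,\quad
a_j=\frac{\sinh t_j}{\sqrt{\nu(1+\nu)}},\quad s_j=\frac{b_{j-1}}{a_j},\quad
\eta=1-\frac{\rho\,q_n}{\rho_n\sqrt{1-\rho^2}}\in(0,1].
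\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.86\textwidth}
\centerline{\underline{Damped Lazy Deploy}}\smallskip
\textbf{Input:} initial model $\theta_1$, depth $n$, batch sizes $m_1,m_2,\dots$\\
\textbf{For each} $k=1,2,\dots$
\begin{itemize}\itemsep0pt
\item Deploy $\theta_k$ and set $x_0=u_0=\theta_k$.
\item \textbf{For each} $j=1,\dots,n$:
\begin{enumerate}\itemsep0pt
\item Set $\varphi_j=2s_ju_{j-1}+(1-2s_j)x_{j-1}$.
\item Let $g_j$ be the average gradient at $\varphi_j$ over $m_k$ fresh samples from $\D(\theta_k)$.
\item Set $x_j=\varphi_j-g_j/\beta$ and
$u_j=\frac{b_{j-1}}{b_j}u_{j-1}+\big(1-\frac{b_{j-1}}{b_j}\big)(\varphi_j-g_j/\gamma)$.
\end{enumerate}
\item Set $\theta_{k+1}=\theta_k+\eta(u_n-\theta_k)$.
\end{itemize}
\end{minipage}}
\caption{The inner loop is the method of \cite{TD}. The next deployed model lies part of the way
from the current one to the trained one.}\label{fig:alg}
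\end{figure}

\begin{theorem}[Exact rate]\label{thm:exact}
Consider instances satisfying (A1)--(A4), with exact gradients.
\begin{itemize}
\item[(a)] If $\rho<\rho_n$, damped lazy deploy satisfies
$\|\theta_{k+1}-\PS\|\le R_n\|\theta_k-\PS\|$ for all $k$.
\item[(b)] Let $\rho\in[0,1)$, $k\ge1$ and $d>(n+2)k$. For every deterministic algorithm of depth
$n$ there is an instance with $\|\PS\|=1$ on which its output after $k$ deployments is at distance
at least $R_n^k$ from $\PS$.
\end{itemize}
\end{theorem}

Thus, over $\|\PS\|\le1$ and in these dimensions, the deterministic minimax error is exactly
$R_n^k$. It is attained by starting at the origin, or by staying there if $\rho\ge\rho_n$.
Remembering earlier rounds does not help. Proofs are in Appendix~\ref{app:pop}.

\section{Stochastic optimization results}

We now allow noisy gradients in the upper bound and randomized algorithms in the lower bound.

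\subsection{Below the threshold}

The first step is to control the noise that accumulates within one round.

\begin{lemma}\label{lem:inner}
Assume (A1)--(A3), and let $r_k=\|\theta_k-G(\theta_k)\|$. With exact gradients,
$\|u_n-G(\theta_k)\|\le q_nr_k$. With batch size $m_k\ge10nL^2/(\gamma\beta)$,
\[
\E\big[\|u_n-G(\theta_k)\|^2\bigm|\theta_k\big]\le
q_n^2r_k^2+\frac{8n(\sigma^2+L^2r_k^2)}{\gamma\beta\,m_k}.
\]
\end{lemma}

Geometrically growing batches then preserve linear convergence, with the depth held fixed.

\begin{theorem}\label{thm:stoch}
Assume (A1)--(A4) and $\rho<\rho_n$. Let $\vartheta=(1+R_n)/2$, let
$m_0\ge\max\{1,\frac{512nL^2}{\gamma\beta(1-R_n)^2}\}$, and take
$m_k=\lceil m_0\vartheta^{-2(k-1)}\rceil$. Damped lazy deploy satisfies
\[
\E\|\theta_{k+1}-\PS\|^2\le M\vartheta^{2k},\qquad
M=\max\Big\{\|\theta_1-\PS\|^2,\ \frac{128\,n\sigma^2}{\gamma\beta\,m_0(1-R_n)^2}\Big\}.
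\]
Mean squared error $\delta\le M/2$ is reached after $O\big(\frac{\log(M/\delta)}{1-R_n}\big)$
deployments and $O\big(\frac{nm_0M}{(1-R_n)\delta}\big)$ samples.
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}.

\subsection{Above the threshold}

Theorem~\ref{thm:exact}(b) leaves room for a polynomial dependence on the dimension, as in
cutting-plane methods. Its instances are also discontinuous. Our main lower bound addresses both
points. Call a family of instances \emph{regular} if each $\D(\theta)$ is a point mass at some
$z(\theta)$, the map $z(\cdot)$ is Lipschitz, and $\nabla\ell$ is Lipschitz in $z$ on bounded sets,
with constants independent of $d$. Such instances have no sampling noise, and (A1) gives (A3) with
$\sigma=0$ and $L=\beta$.

\begin{theorem}\label{thm:hard}
There are absolute constants $c,C>0$ such that the following holds. Let $\kappa>1$, $n\ge1$,
$\rho\in(\rho_n,1)$, $\Delta=\rho-\rho_n$ and $d\ge Cn/\Delta^2$. There is a fixed loss and a random
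regular instance satisfying (A1)--(A4), with $\|\PS\|=1$, such that every algorithm of depth $n$ has
the following property.
\begin{quote}
$(\ast)$ If it makes at most $\exp(c\Delta^2d)$ deployments, then with probability at least
$1-\exp(-c\Delta^2d)$ its output and all its deployed models are at distance at least $3/4$ from
$\PS$.
\end{quote}
\end{theorem}

The proof draws $\PS$ at random and arranges that everything visible after deploying $\theta$ lies
along $n$ directions nearly orthogonal to $\theta-\PS$. These directions should be independent of
$\PS$, so we choose them orthogonal to $\theta$ outside a small ball. Topology prevents a
continuous extension across that ball. However, the places where the extension fails can be made
as hard to find as a Brouwer fixed point. Near those places, and wherever $\theta$ or its
directions correlate with $\PS$, we let the data reveal the answer. This keeps (A4) true
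everywhere. The details, and the proofs of the next two theorems, are in
Appendix~\ref{app:lower}.

\subsection{Other forms of access}

Optimizers that rescale coordinates or use higher derivatives fall outside
Definition~\ref{def:depth}. To cover them, we measure how far training travels. For
$\tau\in(0,1)$, a \emph{$\tau$-local} algorithm is one that, after deploying $\theta$, receives the
entire function $f_\theta$ on the ball of radius $\tau\|\theta-G(\theta)\|$ around $\theta$.

\begin{theorem}\label{thm:local}
Consider instances satisfying (A1)--(A4).
\begin{itemize}
\item[(a)] If $\tau>\rho$, a $\tau$-local algorithm contracts the distance to $\PS$ by
$\sin(\arcsin\rho+\arccos\tau)<1$ per deployment, for every $\kappa$.
\item[(b)] If $\tau<\rho$ and $\kappa\ge1+8/(\rho-\tau)^2$, let $\Delta=(\rho-\tau)/4$ and
$d\ge C/\Delta^2$. There is a random regular instance with $\|\PS\|=1$ on which every $\tau$-local
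algorithm satisfies $(\ast)$.
\item[(c)] For any $\kappa>1$ and $\rho>\rho_1$, the conclusion of (b) holds with
$\Delta=(\rho-\rho_1)/2$ and some $\tau=\tau(\rho,\kappa)>0$.
\end{itemize}
\end{theorem}

By (c), seeing all derivatives at the deployed model does not move the greedy threshold $\rho_1$.
At the other extreme, a \emph{retraining algorithm} receives only $G(\theta)$ after deploying
$\theta$. This class includes retraining with any damping, averaging or extrapolation of models.
Without (A4), the separation can go the other way.

\begin{theorem}\label{thm:converse}
Let $\kappa>1$, $\Delta=(1-1/\kappa)/10$ and $d\ge C/\Delta^2$. There is a random regular instance
with quadratic loss, satisfying (A1)--(A3), whose unique stable point has norm one and on which
every retraining algorithm satisfies $(\ast)$. On the same instance, greedy deploy with step size
$(\beta-\gamma)/(24\beta^2)$ satisfies
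\[
\|\theta_{k+1}-\PS\|^2\le\Big(1-\frac{(1-1/\kappa)^2}{144}\Big)\|\theta_k-\PS\|^2 .
\]
\end{theorem}

\subsection{Discussion}

Our results identify a critical depth, $n^\star=\min\{n\ge1:\rho<\rho_n\}$.

\begin{corollary}\label{cor:depth}
For all $\kappa>1$ and $\rho\in(0,1)$,
\[
\frac{\artanh\rho}{2\artanh(\kappa^{-1/2})}<n^\star\le\sqrt\kappa\,\artanh\rho+1,
\]
and $n^\star=(1+o(1))\sqrt\kappa\,\artanh\rho$ as $\kappa\to\infty$ with $\rho$ fixed. If all
$f_\theta$ are required to be quadratic, Theorems~\ref{thm:exact} and~\ref{thm:hard} hold with $t_n$
replaced by $nt_1$ and with Chebyshev steps in the inner loop. The critical depth is then
asymptotically half as large.
\end{corollary}

In \cite{MPZH} and \cite{DX}, laziness is mainly a way to save on costly deployments. Under (A4),
some laziness is needed even if deploying costs no more than updating. Beyond $n^\star$, the
trade-off is gradual and explicit. With exact gradients, reducing the squared error by a factor
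$\delta$ takes $\lceil\log(1/\delta)/(2\log(1/R_n))\rceil$ deployments, and $R_n$ decreases to the
retraining rate $\rho$.

The lower bounds have two limits of scope. They are oracle bounds: a learner who stores raw
samples and trains on them at length has large depth and is not constrained by them. Also, the maps
$G$ in Theorem~\ref{thm:hard} are Lipschitz and contract toward $\PS$, but they need not contract
every pair of points. For pairwise contractions, we prove that the threshold is necessary only for
the methods in Proposition~\ref{prop:rot}.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ACPSY} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the
computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem{DT} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex
minimization. \emph{J. Complexity}, 2022.
\bibitem{DX} D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent
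distributions. \emph{Math. Oper. Res.}, 2023.
\bibitem{FP1} G. Farina and J. C. Perdomo. The stability of online algorithms in performative
prediction. arXiv:2602.24207, 2026.
\bibitem{FP2} G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal
model deployments. arXiv:2609.14065, 2026.
\bibitem{FSW} M. Fellows, M. Smith and S. Whiteson. Why target networks stabilise temporal
difference methods. \emph{ICML}, 2023.
\bibitem{GIGM} C. Guille-Escuret, A. Ibrahim, B. Goujaud and I. Mitliagkas. Gradient descent is
optimal under lower restricted secant inequality and upper error bound. \emph{NeurIPS}, 2022.
\bibitem{Gus} K. Gustafson. The angle of an operator and positive operator products. \emph{Bull.
Amer. Math. Soc.}, 1968.
\bibitem{Hardt} M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
\bibitem{HPV} M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding
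Brouwer fixed points. \emph{J. Complexity}, 1989.
\bibitem{KGMLG} P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien and G. Gidel. Tight lower
bounds and improved convergence in performative prediction. Preprint, 2024.
\bibitem{LW} Q. Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with
nonconvex loss. \emph{NeurIPS}, 2024.
\bibitem{MPZH} C. Mendler-D\"unner, J. C. Perdomo, T. Zrnic and M. Hardt. Stochastic optimization
for performative prediction. \emph{NeurIPS}, 2020.
\bibitem{MMG} M. Mofakhami, I. Mitliagkas and G. Gidel. Performative prediction with neural
networks. \emph{AISTATS}, 2023.
\bibitem{Nem} A. Nemirovsky. Information-based complexity of linear operator equations. \emph{J.
Complexity}, 1992.
\bibitem{PZMH} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner and M. Hardt. Performative prediction.
\emph{ICML}, 2020.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash
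equilibria. \emph{FOCS}, 2016.
\bibitem{TD} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex
minimization. \emph{Math. Program.}, 2023.
\end{thebibliography}

\appendix

\section{Technical lemmas}

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and
$\clip(x)=\min\{1,\max\{0,x\}\}$. The parameters of the algorithm satisfy $a_0=0$, $b_0=1$ and
\begin{equation}\label{eq:ab}
b_j=b_{j-1}+\nu a_j,\qquad b_j^2=1+\nu(1+\nu)a_j^2,\qquad
a_j^2=2a_jb_{j-1}+(1+\nu)a_{j-1}^2 .
\end{equation}
The first identity is \eqref{eq:t} and the second is $\cosh^2=1+\sinh^2$. The third follows by
computing $b_j^2-b_{j-1}^2$ from each of them. In particular, $a_1=2$ and $0<s_j\le1/2$.

\begin{lemma}[Angles add]\label{lem:angle}
Let $A,B\ge0$ with $A+B<\pi/2$, and let $\eta=1-\tan A\tan B$. If $e,r,p$ are vectors in a real
Hilbert space with $\|e-r\|\le\|e\|\sin A$ and $\|r-p\|\le\|r\|\sin B$, then
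$\|e-\eta p\|\le\|e\|\sin(A+B)$.
\end{lemma}

\begin{proof}
If $e=0$, all three vectors vanish. Otherwise none does. For nonzero $x,y$ let
\[
\angle(x,y)=\arccos\frac{2\ip xy}{\|x\|^2+\|y\|^2}.
\]
This is the ordinary angle between the functions $t\mapsto\sqrt2\,x\exp(-t\|x\|^2)$ and
$t\mapsto\sqrt2\,y\exp(-t\|y\|^2)$, which have unit $L^2$ norm on $[0,\infty)$. So it obeys the
triangle inequality. It is also unchanged when both arguments are scaled by the same factor.
Expanding squares shows that, for $T\in[0,\pi/2)$,
\[
\|x-y\|\le\|x\|\sin T\iff\angle(x,y/\cos T)\le T .
\]
Hence $\angle\big(e,p/(\cos A\cos B)\big)\le A+B$. Apply the equivalence with $T=A+B$, noting that
$\eta=\cos(A+B)/(\cos A\cos B)$.
\end{proof}

\subsection{Static hard functions}

An \emph{$(n,q)$-template} is a $\gamma$-strongly convex, $\beta$-smooth function $h$ on
$\R^{n+1}$ whose minimizer $w$ has $\|w\|=1$ and $w_{n+1}=q\in(0,1)$. Let $e_i$ be the coordinate
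vectors and $\mathcal V_j=\spn\{e_1,\dots,e_j\}$. The template is a \emph{chain} if $\nabla h$ maps
$\mathcal V_{j-1}$ into $\mathcal V_j$ for $j=1,\dots,n$.

\begin{lemma}[cf.~\cite{DT}]\label{lem:chain}
There is an $(n,q_n)$-template that is a chain.
\end{lemma}

\begin{proof}
Rescale so that $\beta-\gamma=1$ and $\gamma=\nu$. In this proof only, set $s_{n+1}=0$. Let $w$ be
the unit vector with positive entries such that
\begin{equation}\label{eq:w}
(1+\nu)(s_{j+1}+\nu)\,w_{j+1}^2=s_j(1-s_j)\,w_j^2,\qquad j=1,\dots,n .
\end{equation}
We claim that $\sum_{i\le j}w_i^2=a_j^2s_j(1-s_j)w_j^2$ for $j\le n$. This holds for $j=1$. If it
holds for $j$, then \eqref{eq:w} and \eqref{eq:ab} give
\[
\sum_{i\le j+1}w_i^2=\big(b_j^2+(1+\nu)a_j^2s_{j+1}\big)w_{j+1}^2 .
\]
For $j<n$ the bracket equals $b_j^2+b_j(a_{j+1}-2b_j)=a_{j+1}^2s_{j+1}(1-s_{j+1})$, which proves the
claim. For $j=n$ it equals $b_n^2$, so $w_{n+1}=q_n$.

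Let $p_j=-s_jw_je_j+\nu\sum_{i>j}w_ie_i$ and $K=\conv\{p_1,\dots,p_{n+1}\}$. Note that $p_{n+1}=0$.
Define
\[
h(x)=\frac\nu2\|x-w\|^2+\max_{p\in K}\Big\{\ip p{x-w}-\frac12\|p\|^2\Big\}.
\]
Then $\nabla h(x)=\nu(x-w)+\Pi_K(x-w)$, where $\Pi_K$ is the projection onto $K$. So $h$ is
$\nu$-strongly convex, $(1+\nu)$-smooth and minimized at $w$.

Fix $k\le n$ and $x\in\mathcal V_{k-1}$. Let $p$ be the projection of $x-w$ onto
$\conv\{p_1,\dots,p_k\}$, and put $u=x-w-p$. Then $\ip u{p_j-p}\le0$ for $j\le k$. For
$k\le j\le n$, the coordinates of $u$ satisfy $u_j\le-(1-s_j)w_j$ and $u_{j+1}=-(1+\nu)w_{j+1}$.
Since
\[
p_{j+1}-p_j=s_jw_je_j-(s_{j+1}+\nu)w_{j+1}e_{j+1},
\]
equation \eqref{eq:w} gives $\ip u{p_{j+1}-p_j}\le0$. Thus $\ip u{p_j-p}\le0$ for every $j$, which
means $p=\Pi_K(x-w)$. For $i>k$ the $i$th coordinate of $p$ is $\nu w_i$, so
$\nabla h(x)\in\mathcal V_k$.
\end{proof}

Each template defines a loss. The function $S(x)=h(w+x)-h(w)-\frac\gamma2\|x\|^2$ is convex,
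$(\beta-\gamma)$-smooth and minimized at $0$. A data point is a triple $z=(g,\lambda,Q)$, where
$g\in\R^d$, $\lambda>0$, and $Q$ is a $d\times(n+1)$ matrix of operator norm at most one. Set
\begin{equation}\label{eq:loss}
\ell(z;\varphi)=\frac\gamma2\|\varphi-g\|^2+\lambda^2S\big(Q^\top(\varphi-g)/\lambda\big).
\end{equation}
This loss is $\gamma$-strongly convex, $\beta$-smooth and minimized at $g$. Its gradient is
$\gamma(\varphi-g)+\lambda Q\nabla S(Q^\top(\varphi-g)/\lambda)$. On bounded sets with
$\lambda\ge q$, the gradient is Lipschitz in $z$ with a constant independent of $d$.

Let $U=[E\ y]$ have $n+1$ orthonormal columns, the last of which is $y$. We say that $\theta$ is
\emph{masked by $(\lambda,U)$} if $\D(\theta)$ is the point mass at $(\theta+\lambda Uw,\lambda,U)$.
In that case $\|\theta-G(\theta)\|=\lambda$, and substitution gives
\begin{equation}\label{eq:masked}
f_\theta(\theta+x)=\lambda^2\big(h(U^\top x/\lambda)-h(w)\big)
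+\frac\gamma2\big(\|x\|^2-\|U^\top x\|^2\big).
\end{equation}

\begin{lemma}\label{lem:mask}
Suppose that $h$ is a chain and an algorithm of depth $n$ deploys a model masked by
$(\lambda,[E\ y])$. The gradients it observes in that round lie in the range of $E$. All answers to
its queries can be computed from $\theta$, $\lambda$ and $E$, without $y$.
\end{lemma}

\begin{proof}
Suppose $\varphi_j=\theta+\lambda U\xi$ with $\xi\in\mathcal V_{j-1}$, as is true for $j=1$. By
\eqref{eq:masked}, the value is $\lambda^2(h(\xi)-h(w))$ and the gradient is
$\lambda U\nabla h(\xi)\in U\mathcal V_j$. As $j\le n$, neither involves the last column of $U$. The
span condition carries the hypothesis to $j+1$.
\end{proof}

\subsection{Hiding the stable point}

We use concentration on the sphere in the following standard form. If $v$ is a uniform unit vector
in $\R^d$ and a fixed matrix $E$ has $n\le t^2d/4$ orthonormal columns, then
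\begin{equation}\label{eq:conc}
\Pr\{\|E^\top v\|>t\}\le2\exp(-ct^2d).
\end{equation}
The next lemma is a version of the lower bounds of \cite{HPV,Rub}. We prove it in the form we need.

\begin{lemma}[Hidden zeros]\label{lem:zeros}
There are absolute constants $c_0,\Lambda,d_0>0$ such that for $d\ge d_0$ there is a random
$\Lambda$-Lipschitz map $V:\R^d\to\R^d$ with the following properties. First, $V(x)=x$ for
$\|x\|\ge1$. Second, an algorithm making at most $\exp(c_0d)$ adaptive queries to $V$ queries a
point with $\|V(x)\|<c_0$ with probability at most $\exp(-c_0d)$.
\end{lemma}

\begin{proof}
We construct a map that is the identity for $\|x\|\ge2$. Replacing it by $V(2x)/2$ gives the
statement. Let $K=\lfloor\exp(c_0d)\rfloor$, and draw independent uniform unit vectors
$v_{-1},\dots,v_{4K+1}$. Call them \emph{incoherent} if all pairwise inner products are at most
$1/16$ in absolute value. If they are not, let $V$ be the identity. If they are, the Gram matrix of
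any eight of them is at least $I/2$, and we proceed as follows.

\emph{The path.} Let $\psi(t)=(4-t^2)_+^3$. For $t\in[0,4K]$ set
\[
Y(t)=\sum_i\psi(t-i)v_i,\qquad u(t)=\frac{Y(t)}{\|Y(t)\|},\qquad
\varrho(t)=1-\exp(-t),\qquad P(t)=\varrho(t)u(t).
\]
At most four terms of the sum are nonzero, and $27/\sqrt2\le\|Y(t)\|\le256$. So $P$ is twice
continuously differentiable, with derivatives bounded by absolute constants. We claim that
\begin{equation}\label{eq:bilip}
\|P(t)-P(t')\|\ge c\min\{1,|t-t'|\}.
\end{equation}
Let $D=\|u(t)-u(t')\|$, and suppose $D\le1/40$. For $i=\lfloor t\rfloor$, the coefficients of $v_i$
and $v_{i+1}$ in $u(t)$ exceed $1/10$. Those in $u(t')$ differ from them by at most $\sqrt2D$, so
they exceed $1/20$, and the logarithm of their ratio changes by at most $40\sqrt2D$. This logarithm
is $\log\psi(t-i-1)-\log\psi(t-i)$. Its derivative is at least $3/2$ wherever it is defined, since
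$(\log\psi)''\le-3/2$. Hence $D\ge\min\{1,|t-t'|\}/40$ in all cases. Now
\[
\|P(t)-P(t')\|^2=(\varrho(t)-\varrho(t'))^2+\varrho(t)\varrho(t')D^2 .
\]
The first term gives \eqref{eq:bilip} if $\min\{t,t'\}\le1$, and the second gives it otherwise. It
follows that $\|P'\|\ge c$, and that the unit tangent $T(t)$ is a $C$-Lipschitz function of $P(t)$.
Also $P(0)=0$, and $\ip{P(t)}{T(t)}\ge0$ because $\varrho$ increases.

\emph{Nearest points.} Let $x,x'$ be within $4\delta$ of the path, with nearest points
$P(t),P(t')$. First-order optimality, Taylor's theorem and boundedness of the path give
\[
\ip{x-P(t)}{P(t')-P(t)}\le C\delta\min\{1,|t-t'|\}^2\le\tfrac14\|P(t)-P(t')\|^2,
\]
where we fix a sufficiently small absolute constant $\delta\le1/10$ and use \eqref{eq:bilip}. Adding
the symmetric inequality yields $\|P(t)-P(t')\|\le2\|x-x'\|$. So in this tube the nearest point is
unique, and both it and its tangent are Lipschitz in $x$.

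\emph{The field.} Let $s\delta$ be the distance from $x$ to the path. If $s\ge3$, put $V(x)=x$.
Otherwise let $P(t)$ be the nearest point, and put
\[
W=(s-1)T(t)+\frac{x-P(t)}\delta,\qquad \mu=\clip(3-s),\qquad V(x)=\mu W+(1-\mu)x .
\]
This map has an absolute Lipschitz constant. We check that $\|V(x)\|\ge\delta/4$ unless $s<3$ and
$t=4K$. Since the origin is on the path, $\|x\|\ge s\delta$, which settles the case $s\ge3$.
\begin{itemize}
\item If $0<t<4K$, then $x-P(t)\perp T(t)$. For $s\le2$ we have $\|V\|^2=(s-1)^2+s^2\ge1/2$. For
$2<s<3$ we have both $\ip V{T(t)}\ge\mu$ and $\|V\|\ge2\delta(1-\mu)-5\mu$. One of these two bounds
is at least $\delta/4$.
\item If $t=0$, then $\ip x{T(0)}\le0$ and $\|x\|=s\delta$. For $s\le1$ we have
$\|V\|^2\ge(s-1)^2+s^2\ge1/2$. For $s>1$, the component of $W$ along $x$ is at least $s-(s-1)=1$, so
that of $V$ is at least $\delta$.
\end{itemize}

\emph{The queries.} Fix the algorithm's random seed. Consider a simulation in which the $k$th query
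$x_k$ is answered by the same construction with $k$ in place of $K$. That answer uses only the
$v_i$ with $i\le4k+1$, so $x_k$ is independent of the $v_i$ with $i\ge4k-2$. By \eqref{eq:conc},
except with probability $CK^2\exp(-cd)$, the vectors are incoherent and $|\ip{x_k}{v_i}|\le1/16$
whenever $\|x_k\|\le2$ and $i\ge4k-2$.

Assume this event. The coefficients of $u(t)$ sum to at most $2\sqrt2$. So for $t\ge4k$ and
$\|x_k\|\le2$,
\[
\|P(t)-x_k\|\ge\varrho(t)-\ip{x_k}{u(t)}>0.4\ge4\delta .
\]
The bound $\|P(t)-x_k\|>4\delta$ is immediate if $\|x_k\|>2$. Thus every simulated answer equals
$V(x_k)$, the simulation is the true run, and $\|V(x_k)\|\ge\delta/4$ for all $k$. It remains to
choose $c_0$ small and $d_0$ large.
\end{proof}

\begin{lemma}[Hidden direction]\label{lem:frame}
Let $\alpha\in(0,1/20]$ and $d\ge Cn/\alpha^2$, and write $N=N(\theta)=\sqrt{1+\|\theta\|^2}$. There
is a random triple consisting of a unit vector $v$, a continuous function $\chi:\R^d\to[0,1]$, and a
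map $U(\theta)=[E(\theta)\ y(\theta)]$ from $\{\chi>0\}$ to matrices with $n+1$ orthonormal columns,
with the following properties.
\begin{itemize}
\item[(i)] On $\{\chi>0\}$, $\big|\|\theta-v\|-N\big|\le4\alpha$ and $\|\theta-v+Ny\|\le10\alpha$.
In particular, $\|\theta-v\|\ge4/5$ there.
\item[(ii)] On $\{\chi>0\}$, the local Lipschitz constants of $\chi$, and of $U$ in operator norm,
are at most $C/(\alpha^2N)$.
\item[(iii)] Suppose an algorithm adaptively picks at most $\exp(c\alpha^2d)$ points, and learns only
$E(\theta)$ at each point with $\chi(\theta)=1$. With probability at least $1-\exp(-c\alpha^2d)$,
all its points have $\chi=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $V$ from Lemma~\ref{lem:zeros} and an independent uniform unit vector $v$. Let
$J=\lceil4\Lambda/c_0\rceil$, and define
\[
\bar\theta=\frac{\theta}{\max\{\alpha,\|\theta\|\}},\qquad
V_j=V(j\bar\theta/J)\quad(0\le j\le J),\qquad
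\omega=\clip\Big(\frac2{c_0}\min_j\|V_j\|-1\Big).
\]
Where $\omega>0$, the unit vectors $o_j=V_j/\|V_j\|$ satisfy $\|o_j-o_{j-1}\|\le4\Lambda/(c_0J)\le1$.
Hence $\|o_j+o_{j-1}\|\ge\sqrt3$. The reflection $H_j$ in the hyperplane orthogonal to
$o_j+o_{j-1}$ sends $o_{j-1}$ to $-o_j$. The vector $o_0$ does not depend on $\theta$. Choose, as a
measurable function of it, a matrix $E_0$ with $n$ orthonormal columns orthogonal to $o_0$, and set
\[
E(\theta)=H_J\cdots H_1E_0 .
\]
Then $E^\top o_J=0$. If $\|\theta\|\ge\alpha$, we have $o_J=\theta/\|\theta\|$. Therefore
$\|E^\top\theta\|\le\alpha$ in all cases. Put $\chi=0$ where $\omega=0$, and elsewhere put
\[
\chi=\omega\cdot\clip\Big(2-\frac{|\ip\theta v|}{\alpha N}\Big)\cdot
\clip\Big(2-\frac{\|E^\top v\|}\alpha\Big).
\]
On $\{\chi>0\}$ let $e=\theta-v$, $e'=(I-EE^\top)e$ and $y=-e'/\|e'\|$.

(i) We have $\big|\|e\|^2-N^2\big|=2|\ip\theta v|\le4\alpha N$, so $\big|\|e\|-N\big|\le4\alpha$.
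Also $\|e-e'\|\le3\alpha$. Thus $\big|\|e'\|-N\big|\le7\alpha$, which gives $\|e'\|\ge N/2$ and
$\|e+Ny\|\le10\alpha$.

(ii) The local Lipschitz constant of $\bar\theta$ is at most $2/(\alpha N)$. Since $J$ is an
absolute constant, those of $\omega$ and $E$ are at most $C/(\alpha N)$. That of $e'$ is at most
$C/\alpha$, so that of $y$ is at most $C/(\alpha N)$. That of $\ip\theta v/N$ is at most $2/N$. The
product rule gives the bound for $\chi$.

(iii) Simulate the algorithm by answering $E(\theta)$ when $\omega(\theta)=1$ and stopping
otherwise. Each point costs $J+1$ queries to $V$. By Lemma~\ref{lem:zeros}, the simulation is
stopped with probability at most $\exp(-c_0d)$. It is independent of $v$. By \eqref{eq:conc} and a
union bound, all its points also satisfy $|\ip\theta v|\le\alpha N$ and $\|E^\top v\|\le\alpha$ with
the stated probability, if $c$ is small and $C$ is large. Then $\chi=1$ at all of them, and the
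simulation is the true run.
\end{proof}

\section{Population-level results: proofs}\label{app:pop}

Both lower bounds in this section use the chain of Lemma~\ref{lem:chain} and the loss
\eqref{eq:loss}, with $q=q_n$.

\subsection{Proof of Proposition \ref{prop:rot}}

On $\R^{2^n}$ there are $n$ pairwise anticommuting, skew-symmetric orthogonal matrices
$J_1,\dots,J_n$. One can take left multiplication by the generators of the real Clifford algebra
whose generators square to $-1$. For $\theta\ne0$, the matrix
$U=[J_1\theta\ \cdots\ J_n\theta\ \ {-\theta}]/\|\theta\|$ then has orthonormal columns. Define
\[
G(\theta)=\theta+q\|\theta\|Uw=(1-q^2)\theta+q\sum_{j\le n}w_jJ_j\theta .
\]
This map is linear, and $\|G(\theta)\|^2=(1-q^2)\|\theta\|^2=\rho_n^2\|\theta\|^2$. Let
$\D(\theta)$ be the point mass at
$\big(G(\theta),\,q\max\{1,\|\theta\|\},\,\min\{1,\|\theta\|\}U\big)$, with last entry zero at
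$\theta=0$. This is Lipschitz in $\theta$, and $\PS=0$. Every $\theta$ with $\|\theta\|\ge1$ is
masked. By Lemma~\ref{lem:mask}, the gradients observed there are orthogonal to $\theta$, so adding
a combination of them cannot decrease the norm. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

(a) Apply Lemma~\ref{lem:angle} with $A=\arcsin\rho$, $B=\arcsin q_n$, $e=\theta_k-\PS$,
$r=\theta_k-G(\theta_k)$ and $p=\theta_k-u_n$. Its hypotheses are (A4) and Lemma~\ref{lem:inner},
which is proved in Appendix~\ref{app:upper}.

(b) Let $B=\arcsin q_n$, $A=\min\{\arcsin\rho,\pi/2-B\}$ and $\mu=\cos(A+B)$, so that
$R_n=\sqrt{1-\mu^2}$. Let $\hat w=(w_1,\dots,w_n)/\cos B$, a unit vector. An adversary assigns to each
deployed $\theta$ a number $N>0$ and a matrix $E$ with $n$ orthonormal columns. It answers queries as
in Lemma~\ref{lem:mask}, with $\lambda=N\cos A$. It maintains a subspace $\mathcal W$, a center
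$o\in\mathcal W$ and a radius $r>0$, initially $\{0\}$, $0$ and $1$. The invariant is that every
point $v$ of the sphere $\{o+ru:u\perp\mathcal W,\ \|u\|=1\}$ satisfies
\begin{equation}\label{eq:inv}
\|v-\theta\|=N,\qquad E^\top(v-\theta)=\mu N\hat w
\end{equation}
for every triple $(\theta,N,E)$ assigned so far.

A repeated model keeps its earlier assignment. For a new model $\theta$, choose orthonormal vectors
$u_0,\dots,u_n$ orthogonal to $\mathcal W$ and $\theta$, and set
\[
\mathcal W'=\mathcal W+\spn\{\theta,u_0,\dots,u_n\},\quad o'=o+\mu ru_0,\quad r'=R_nr,\quad
N^2=\|o-\theta\|^2+r^2 .
\]
The new sphere lies in the old one, and its points are at distance $N$ from $\theta$. The vector
$x=o'-\theta$ is orthogonal to $u_1,\dots,u_n$, and
$\|x\|^2=\|o-\theta\|^2+\mu^2r^2\ge\mu^2N^2$. So there is a unit vector $a\in\spn\{x,u_1\}$ with
$\ip ax=\mu N$. Choose $E$ with range $\spn\{a,u_2,\dots,u_n\}$ and $E\hat w=a$. For $v$ on the new
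sphere, $E^\top(v-\theta)=E^\top x=\mu N\hat w$. This preserves the invariant.

After $k$ rounds, $\dim\mathcal W\le(n+2)k<d$ and $r\ge R_n^k$. The sphere contains two antipodal
points, and one of them, $v$, is at distance at least $r$ from the output. It has norm one.

For each deployed $\theta$, \eqref{eq:inv} lets us write
$v-\theta=N\big(\cos(A+B)E\hat w+\sin(A+B)y\big)$, where $y$ is a unit vector orthogonal to the range
of $E$. Let $\theta$ be masked by $(\lambda,U)$ with $U=[E\ y]$. Since $Uw=\cos B\,E\hat w+\sin B\,y$,
we get $\ip{Uw}{v-\theta}=N\cos A=\lambda$. Therefore
\[
\|G(\theta)-v\|=\|\theta+\lambda Uw-v\|=N\sin A\le\rho\|\theta-v\|.
\]
For all other $\theta$, let $\D(\theta)$ be the point mass at $(v,1,0)$, so that $G(\theta)=v$. This
instance satisfies (A1)--(A4) with $\PS=v$, $\sigma=0$ and $L=\beta$, and it agrees with all the
answers given. \qed

\section{Below the threshold: proofs}\label{app:upper}

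\subsection{Proof of Lemma \ref{lem:inner}}

Condition on $\theta_k$, write $f=f_{\theta_k}$, and translate so that $G(\theta_k)=0$. The function
$F=(f-f(0)-\frac\gamma2\|\cdot\|^2)/(\beta-\gamma)$ is convex and $1$-smooth, with minimum
$F(0)=0$. Put
\[
p_j=\nabla F(\varphi_j),\quad y_j=\varphi_j-p_j,\quad
\psi_j=F(\varphi_j)-\tfrac12\|p_j\|^2,\quad
\xi_j=\frac{g_j-\nabla f(\varphi_j)}{\beta-\gamma}.
\]
Terms multiplied by $a_0=0$ are omitted below. The updates give $(1+\nu)x_j=y_j-\xi_j$, and by
\eqref{eq:ab},
\begin{equation}\label{eq:updates}
b_ju_j=b_{j-1}u_{j-1}-a_j(p_j+\xi_j),\qquad
a_j^2\varphi_j=2a_jb_{j-1}u_{j-1}+a_{j-1}^2(y_{j-1}-\xi_{j-1}).
\end{equation}
Every convex $1$-smooth function satisfies
$F(x')\ge F(x)+\ip{\nabla F(x)}{x'-x}+\frac12\|\nabla F(x')-\nabla F(x)\|^2$. Applied to pairs among
$0$, $\varphi_{j-1}$ and $\varphi_j$, this gives
\[
0\le\psi_j\le\ip{p_j}{y_j},\qquad \psi_j-\psi_{j-1}\le\ip{p_j}{y_j-y_{j-1}} .
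\]
Add the two upper bounds with weights $a_j^2-a_{j-1}^2$ and $a_{j-1}^2$, and use
\eqref{eq:updates}:
\begin{align*}
a_j^2\psi_j-a_{j-1}^2\psi_{j-1}
&\le\ip{p_j}{a_j^2y_j-a_{j-1}^2y_{j-1}}\\
&=\|b_{j-1}u_{j-1}\|^2-\|b_{j-1}u_{j-1}-a_jp_j\|^2-a_{j-1}^2\ip{p_j}{\xi_{j-1}} .
\end{align*}
Since $\xi_j$ has conditional mean zero,
$\E\|b_{j-1}u_{j-1}-a_jp_j\|^2=\E\|b_ju_j\|^2-a_j^2\E\|\xi_j\|^2$. For the last term,
\eqref{eq:updates} shows that $\varphi_j=\varphi_j^0-c_j\xi_{j-1}$. Here $\varphi_j^0$ is determined
before $\xi_{j-1}$ is drawn, and $c_j=(2a_ja_{j-1}+a_{j-1}^2)/a_j^2\le3$. Therefore
\[
|\E\ip{p_j}{\xi_{j-1}}|=|\E\ip{\nabla F(\varphi_j)-\nabla F(\varphi_j^0)}{\xi_{j-1}}|
\le3\E\|\xi_{j-1}\|^2 .
\]
Summing over the steps gives $b_j^2\E\|u_j\|^2\le r_k^2+4\sum_{i\le j}a_i^2\E\|\xi_i\|^2$. With
exact gradients, this is the first claim.

Let $\Sigma=\max_{j\le n}\E\|g_j-\nabla f(\varphi_j)\|^2$, which is finite by (A3) and induction. By
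\eqref{eq:ab}, $a_i^2/(\beta-\gamma)^2\le b_j^2/(\gamma\beta)$ for $i\le j$. Hence
\begin{equation}\label{eq:u}
\E\|u_j\|^2\le\frac{r_k^2}{b_j^2}+\frac{4n\Sigma}{\gamma\beta}.
\end{equation}
An exact gradient step of size $1/\beta$ does not increase the distance to the minimizer, so
$\E\|x_j\|^2\le\E\|\varphi_j\|^2+\Sigma/\beta^2$. Since $\varphi_j$ is a convex combination of
$u_{j-1}$ and $x_{j-1}$, induction gives $\E\|\varphi_j\|^2\le r_k^2+5n\Sigma/(\gamma\beta)$. By
(A3),
\[
m_k\Sigma\le\sigma^2+L^2r_k^2+5nL^2\Sigma/(\gamma\beta).
\]
The assumption on $m_k$ yields $\Sigma\le2(\sigma^2+L^2r_k^2)/m_k$. Substitute this into
\eqref{eq:u} with $j=n$. \qed

\subsection{Proof of Theorem \ref{thm:stoch}}

Condition on $\theta_k$ and work in the Hilbert space of square-integrable random vectors. By
Lemma~\ref{lem:inner}, the norm of $u_n-G(\theta_k)$ in this space is at most $q_nr_k+\zeta_k$, where
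$\zeta_k=\sqrt{8n/(\gamma\beta m_k)}\,(\sigma+Lr_k)$. Scaling toward $G(\theta_k)$ gives a random
vector $\tilde u$ within $q_nr_k$ of $G(\theta_k)$ and within $\zeta_k$ of $u_n$. Apply
Lemma~\ref{lem:angle} with $p=\theta_k-\tilde u$. As $\eta\le1$,
\[
\E\big[\|\theta_{k+1}-\PS\|^2\bigm|\theta_k\big]^{1/2}\le R_n\|\theta_k-\PS\|+\zeta_k .
\]
Write $D_k=(\E\|\theta_k-\PS\|^2)^{1/2}$. By (A4), $r_k\le2\|\theta_k-\PS\|$. Minkowski's inequality
and the choices of $m_0$ and $M$ now give
\[
D_{k+1}\le\Big(R_n+\frac{1-R_n}4\Big)D_k+\frac{1-R_n}4\sqrt M\,\vartheta^{k-1}.
\]
By induction, $D_{k+1}\le\sqrt M\vartheta^k$. Stop at the first $k$ with
$M\vartheta^{2k}\le\delta$. The sample count follows by summing the geometric series of batch
sizes. \qed

\section{Exponential lower bounds: proofs}\label{app:lower}

\begin{lemma}[Planting a template]\label{lem:plant}
Take an $(n,q)$-template and $\Delta>0$ with $\sqrt{1-q^2}+\Delta\le\rho<1$. Let $(v,\chi,U)$ be as
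in Lemma~\ref{lem:frame} with $\alpha=\Delta/20$. There is a regular instance with loss
\eqref{eq:loss}, satisfying (A1)--(A4) with $\PS=v$, in which every $\theta$ with $\chi(\theta)=1$ is
masked by $(qN(\theta),U(\theta))$.
\end{lemma}

\begin{proof}
Let $\D(\theta)$ be the point mass at $z(\theta)=(G(\theta),\,qN,\,\chi U)$, where
\[
G(\theta)=v+\chi\cdot(\theta-v+qNUw)
\]
and products with $\chi$ are zero where $\chi=0$. The masking property and (A1)--(A3) are immediate.
Where $\chi=0$, we have $G(\theta)=v$. Elsewhere $\ip{Uw}y=q$, so $\|qUw-y\|=\sqrt{1-q^2}$. By
Lemma~\ref{lem:frame}(i),
\[
\|\theta-v+qNUw\|\le10\alpha+N\sqrt{1-q^2}
\le14\alpha+\sqrt{1-q^2}\,\|\theta-v\|\le\rho\|\theta-v\| .
\]
The last step uses $\|\theta-v\|\ge4/5$. This proves (A4).

By Lemma~\ref{lem:frame}(ii) and the product rule, $G-v$ and $\chi U$ have local Lipschitz constants
at most $C/\alpha^2$ on the open set $\{\chi>0\}$. They are continuous and vanish off that set, so
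they are globally Lipschitz. Thus $z(\cdot)$ is $C\sqrt n/\alpha^2$-Lipschitz in the Euclidean norm.
Since $qN\ge q$, the instance is regular.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Plant the chain of Lemma~\ref{lem:chain}, for which $\sqrt{1-q^2}=\rho_n$. By
Lemma~\ref{lem:mask}, a round with $\chi(\theta)=1$ can be simulated from $\theta$ and $E(\theta)$.
Count the output as one more point and apply Lemma~\ref{lem:frame}(iii). After adjusting the
absolute constants, all deployed models and the output have $\chi=1$ with the probability stated in
$(\ast)$. By Lemma~\ref{lem:frame}(i), they are at distance at least $4/5$ from $\PS$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

(a) Assume $\theta\ne G(\theta)$, since otherwise $\theta=\PS$. Let $\varphi$ minimize $f_\theta$ on
the visible ball. It lies on the boundary, and $\nabla f_\theta(\varphi)$ is a positive multiple of
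$\theta-\varphi$. By convexity, $\ip{\theta-\varphi}{\varphi-G(\theta)}\ge0$. Hence
\[
\|\varphi-G(\theta)\|^2\le\|\theta-G(\theta)\|^2-\|\theta-\varphi\|^2
=(1-\tau^2)\|\theta-G(\theta)\|^2 .
\]
Apply Lemma~\ref{lem:angle} with $A=\arcsin\rho$, $B=\arccos\tau$ and $p=\theta-\varphi$, and deploy
$\theta-\eta p$.

(b) Choose unit vectors $a,w\in\R^2$ with $\ip aw=\tau'\in(\tau,1)$, and set
\[
p=\gamma w+(\beta-\gamma)(\tau'-\tau)a,\qquad
h(x)=\frac\gamma2\|x\|^2-\ip px+\frac{\beta-\gamma}2\big(\ip ax-\tau\big)_+^2 .
\]
Then $\nabla h(w)=0$. Choose orthonormal coordinates in which $p=\|p\|e_1$ and $w_2>0$. This makes
$h$ a $(1,q)$-template with $\sqrt{1-q^2}=\ip pw/\|p\|$. The last term of $h$ vanishes on the ball of
radius $\tau$. So at a masked point, \eqref{eq:masked} gives
\[
f_\theta(\theta+x)=\frac\gamma2\|x\|^2-\lambda\|p\|\,E^\top x-\lambda^2h(w)
\qquad\text{for }\|x\|\le\tau\lambda=\tau\|\theta-G(\theta)\| .
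\]
With $\lambda=qN(\theta)$, both the radius and this function are determined by $\theta$ and
$E(\theta)$. The proof of Theorem~\ref{thm:hard} therefore applies as soon as
$\ip pw/\|p\|\le\rho-\Delta$. Take $\tau'=(\tau+\rho)/2$. Since
$\|p\|\ge(\beta-\gamma)(\tau'-\tau)$,
\[
\frac{\ip pw}{\|p\|}\le\tau'+\frac2{(\kappa-1)(\rho-\tau)}\le\rho-\frac{\rho-\tau}4 .
\]

(c) Use the same construction with $\tau'=(\kappa+1)^{-1/2}$. As $\tau\to0$, we have
$\ip pw\to2\beta\gamma/(\beta+\gamma)$ and $\|p\|^2\to\beta\gamma$. So $\ip pw/\|p\|\to\rho_1$, and
the ratio is at most $\rho-\Delta$ for small $\tau>0$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Use Lemma~\ref{lem:frame} with $n=1$ and $\alpha=\Delta/20$, so that $E$ is a unit vector. The loss
is $\ell((g,H);\varphi)=\frac12(\varphi-g)^\top H(\varphi-g)$. Write $e=\theta-v$,
$\mu_\pm=(\beta\pm\gamma)/2$, and
\[
r=(1-\chi)e+\chi NE,\qquad H=\mu_+I-\chi\mu_-(Ey^\top+yE^\top).
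\]
Let $\D(\theta)$ be the point mass at $(\theta-r,H)$. The spectrum of $H$ lies in $[\gamma,\beta]$,
and regularity follows as in Lemma~\ref{lem:plant}. Where $\chi=1$, the retrained model is
$\theta-NE$. Lemma~\ref{lem:frame} thus gives $(\ast)$, with $v$ in place of $\PS$.

The gradient at the deployed model is $Hr$. We claim that
\begin{equation}\label{eq:secant}
\ip e{Hr}\ge\frac{\beta-\gamma}6\|e\|^2,\qquad\|Hr\|\le2\beta\|e\| .
\end{equation}
This is clear where $\chi=0$. Elsewhere, the second bound follows from $N\le2\|e\|$. For the first,
$e$ and $r$ are within $10\alpha$ of $e_0=-Ny$ and $r_0=N(\chi E-(1-\chi)y)$, respectively. Both
$e_0$ and $r_0$ have norm at most $N$, and
\[
\ip{e_0}{Hr_0}=N^2\big(\mu_+(1-\chi)+\mu_-\chi^2\big)\ge\tfrac34\mu_-N^2 .
\]
Replacing $e_0,r_0$ by $e,r$ changes this by at most $25\alpha\beta N^2=\mu_-N^2/4$. Since
$\|e\|\le1.02N$, we obtain \eqref{eq:secant}. It shows that $v$ is the unique stable point.
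Expanding $\|e-\frac{\beta-\gamma}{24\beta^2}Hr\|^2$ gives the stated contraction. \qed

\section{Proof of Corollary \ref{cor:depth}}

Let $\delta_j=t_j-t_{j-1}$. By \eqref{eq:t},
\[
\kappa^{-1/2}\sinh t_j=\cosh t_j-\cosh t_{j-1}=\tanh(\delta_j/2)\,(\sinh t_j+\sinh t_{j-1}),
\]
so $\delta_j\le2\artanh(\kappa^{-1/2})$. The middle expression lies between $\delta_j\sinh t_{j-1}$
and $\delta_j\sinh t_j$. The upper estimate gives $\delta_j\ge\kappa^{-1/2}$. Both bounds on
$n^\star$ follow, because $n^\star$ is the first $n$ with $t_n>\artanh\rho$. For $j\ge2$, the lower
estimate gives
\[
\sqrt\kappa\,\delta_j\le\cosh\delta_j+\coth t_{j-1}\sinh\delta_j .
\]
For any fixed $t>0$, the right side tends to $1$ as $\kappa\to\infty$, uniformly over $j$ with
$t_{j-1}\ge t$. Hence $\liminf n^\star/\sqrt\kappa\ge\artanh\rho-t$. Let $t\to0$.

For quadratic risks, it suffices to supply an inner loop and a quadratic chain with $q=1/b$, where
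$b=\cosh(nt_1)$. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:hard} use nothing else about
$q_n$, and a quadratic template makes the loss \eqref{eq:loss} quadratic.

Let $T(\lambda)$ be the Chebyshev polynomial of degree $n$ evaluated at
$(\beta+\gamma-2\lambda)/(\beta-\gamma)$. Then $|T|\le1$ on $[\gamma,\beta]$, and $T(0)=b$ because
$\cosh t_1=(\kappa+1)/(\kappa-1)$. Take $n$ gradient steps whose sizes are the reciprocals of the
roots of $T$. They multiply the error by $T(\nabla^2f_\theta)/b$, which has norm at most $1/b$.

For the chain, let $\lambda_0<\dots<\lambda_n$ be the points of $[\gamma,\beta]$ at which $T$
alternates between $1$ and $-1$. Lagrange interpolation gives $P(0)=\sum_ic_iP(\lambda_i)$ for all
polynomials $P$ of degree at most $n$, with nonzero $c_i$ of alternating sign. Taking $P=T$ shows that
$\sum_i|c_i|=b$. Set
\[
H=\operatorname{diag}(\lambda_i),\qquad w_i=\sqrt{|c_i|/b},\qquad
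h(x)=\tfrac12(x-w)^\top H(x-w).
\]
The spaces $\mathcal V_j=\spn\{Hw,\dots,H^jw\}$ have dimension $j$ for $j\le n$, and $\nabla h$ maps
$\mathcal V_{j-1}$ into $\mathcal V_j$. If $P(0)=1$, Cauchy--Schwarz gives
$1\le b\sum_iw_i^2|P(\lambda_i)|\le b\|P(H)w\|$, with equality for $P=T/b$. So the unit vector $w$
is at distance exactly $1/b$ from $\mathcal V_n$. In an orthonormal basis adapted to these spaces,
$h$ is the required chain. \qed

\end{document}
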